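# Sharp Gevrey Regularity and Multilevel Monte Carlo Approximation of Output Distributions for Affine Diffusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of computing an output distribution by multilevel Monte Carlo depends on its smoothness, which is usually assumed. We establish this smoothness for diffusion problems whose coefficient is affine in infinitely many bounded independent inputs, with Karhunen–Loève weights $\lambda_j\asymp j^{-s}$. The domain is smooth or a cube, the coefficient is uniformly elliptic and Hölder continuous, and the source is bounded and vanishes on no ball. We prove that the joint characteristic function of finitely many averages of the solution, with bounded linearly independent weights, is $\mathcal O(\exp(-c|\vartheta|^{1/s}))$. The joint density is therefore of Gevrey order $s$. For expansions in Laplace eigenfunctions with $s>2$, the input laws need only have variances bounded below, so random signs are allowed. For other orthonormal bases satisfying a Jackson inequality, the result holds for identically distributed inputs with any density. The exponent is exact for the cosine basis on the cube, with smooth compatible data and, for example, uniform or finitely supported inputs. Under the usual rate hypotheses, multilevel Monte Carlo consequently computes the joint density and any fixed number of its derivatives at the cost of a mean, up to logarithmic factors.

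**Key words.** multilevel Monte Carlo, characteristic function, distribution function, Gevrey regularity, random diffusion coefficient

**AMS subject classifications.** 65C05, 60E10, 60H25, 35R60

## 1. Introduction

Distribution functions, densities, and quantiles of an uncertain output $Q$ are harder to compute than its mean, because they involve discontinuous functions of $Q$. Multilevel Monte Carlo methods compensate by exploiting the regularity of the law of $Q$. For example, the cost bound of Krumscheid and Nobile [14, Cor. 4.1] for the cumulative distribution function (CDF) $F_Q$ contains the term $\varepsilon^{-2-3/(k+1)}$ if $F_Q\in C^{k+1}$, and it matches the cost of a mean up to logarithms if $F_Q$ is analytic. Regularity hypotheses on the law also underlie [1, 2, 6, 9].

This raises the question of how regular the law actually is. In this work we study it for the model problem

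$$
-\operatorname{div}(a\nabla u)=f\ \text{ in }D,\qquad u|_{\partial D}=0,\qquad a=\bar a+\sum_{j\ge1}\sqrt{\lambda_j}\,Y_je_j, \tag{1}
$$

with an orthonormal basis $(e_j)$, weights $\lambda_j\asymp j^{-s}$, independent inputs $Y_j\in[-1,1]$, and output

$$
Q=\Big(\int_Dg_1u\,dx,\dots,\int_Dg_mu\,dx\Big). \tag{2}
$$

The dependence of $Q$ on the inputs is holomorphic [5], but this alone does not even give a density. If the $Y_j$ are random signs, every truncation of the series produces a purely atomic output. The framework of [14], however, asks for regularity of the exact law only. It is thus natural to look for smoothness that is created by the infinitely many small scales of $a$.

Under the conditions on the data collected in Assumption A2, we prove that $\varphi_Q(\vartheta)=\mathbb E(e^{\mathrm i\vartheta\cdot Q})$ satisfies

$$
|\varphi_Q(\vartheta)|\le C\exp\big(-c|\vartheta|^{1/s}\big),\qquad\vartheta\in\mathbb R^m. \tag{3}
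$$

For Laplace eigenfunctions this holds for all input laws with variances bounded below. For other bases it holds when the inputs have a common density. We also show that the exponent $1/s$ is exact for the cosine basis on the cube, with smooth compatible data and a class of inputs that includes uniform variables and signs. In that case the CDF lies strictly between the two regularity classes of [14]. It is nevertheless smooth enough to be computed with only a logarithmic loss.

Several earlier works are related. For linear series such as $\sum_j\pm j^{-s}$, smoothness follows from the product formula for the characteristic function, as in the classical theory of infinite convolutions [13]. No such formula exists for (2), and the linearization of $Q$ can be purely atomic (Remark 3.3). For elliptic problems, the closest work we know is that of Gilbert, Kuo, and Srikumar [8], who obtain a density by integrating over a Gaussian input in which the output is monotone. They point out that their method does not extend to affine uniform inputs. Herry, Malicet, and Poly [11] deduce smoothness of laws from the spectrum of a Hessian, for inputs that are smooth functions of Gaussian variables. We also use the Hessian, but not their calculus, which is unavailable for discrete inputs.

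Our proof borrows Götze's symmetrization of quadratic phases [10], the high-frequency computation behind small-amplitude homogenization [17], and the use of the wave group to study off-diagonal matrix elements in an eigenbasis [18]. We apply them at frequency $\vartheta$ to a block of about $|\vartheta|^{1/s}$ inputs and obtain cancellation that is exponential in the size of the block.

Section 2 gives a general criterion for (3). In section 3 we verify it for (1) and prove sharpness. Section 4 treats the multilevel approximation, and section 5 discusses the limitations of the results.

## 2. Decay of the characteristic function in a general setting

Let $U=[-1,1]^{\mathbb N}$ carry the product topology, and let $Y=(Y_j)$ be a random element of $U$ with independent components. For a continuous map $Q\colon U\to\mathbb R^m$ we also write $Q$ for $Q(Y)$. For matrices and operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive constants that may change from line to line.

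We assume that $Q$ is nearly quadratic on large blocks of variables.

**Assumption A1** (block expansion). *There are $s>1$, $C_0>0$, and finite sets $J_k\subset\mathbb N$ with $n_k:=|J_k|\ge k$ such that the following holds for all large $k$, all $y\in U$, and all unit vectors $\omega\in\mathbb R^m$. If $y^w$ denotes $y$ with its entries in $J_k$ replaced by $w\in[-1,1]^{J_k}$, then*

$$
\omega\cdot Q(y^w)=q_0+\zeta\cdot w+k^{-s}\big(\tfrac12w^THw+R(w)\big). \tag{4}
$$

*Here $q_0,\zeta,H,R$ are real, may depend on $k,y,\omega$, and satisfy:*

(i) *$H$ is symmetric and $\|H\|\le C_0$;*

(ii) *for all $\varrho>1$ and $\delta>0$ there is $k_0$, independent of $y$ and $\omega$, such that for $k\ge k_0$ the function $R$ extends holomorphically to $\{\max_j|w_j|<\varrho\}$, with $|R|\le\delta n_k$ there.*

Nothing is assumed about the linear term. The remainder need not be small, only small relative to the dimension. We will expand it into monomials, so we first estimate quadratic phases with monomial amplitudes. For independent $W_1,\dots,W_n\in[-1,1]$ and a real symmetric matrix $H$, set

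$$
\mathcal E(H):=\sup_{\zeta\in\mathbb R^n,\ \nu\in\mathbb N_0^n}\Big|\mathbb E\Big(W^\nu\exp\big(\mathrm i\zeta\cdot W+\tfrac{\mathrm i}2W^THW\big)\Big)\Big|.
$$

We use the following case of the Hanson–Wright inequality [16, Thm. 1.1]. There is an absolute constant $c_*>0$ such that, if $X$ has at most $n$ independent centered components bounded by $2$, then

$$
\mathbb P\big(|X^TAX-\mathbb E(X^TAX)|>\delta n\big)\le2e^{-c_*\delta^2n}\qquad\text{for }\|A\|\le1,\ 0<\delta\le1. \tag{5}
$$

**Lemma 2.1.** *For $v,\kappa\in(0,1]$ there are $\Lambda,\theta>0$ with the following property. If $\operatorname{Var}(W_j)\ge v$ for all $j$, $\|H\|\le\Lambda$, and $\sum_{i\ne j}H_{ij}^2\ge\kappa\Lambda^2n$, then $\mathcal E(H)\le2e^{-\theta n}$.*

*Proof.* Averaging over all partitions $\{1,\dots,n\}=I\cup I'$ gives one for which $M=(H_{ij})_{i\in I,j\in I'}$ satisfies $\|M\|_F^2\ge\kappa\Lambda^2n/4$. Each expectation in the definition of $\mathcal E(H)$ has the form

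$$
\mathbb E\big(F(W_I)\,G(W_{I'})\exp(\mathrm iW_I^TMW_{I'})\big),\qquad|F|,|G|\le1.
$$

Let $W'$ be an independent copy of $W$, let $X=W_{I'}-W'_{I'}$, and let $\varphi_i$ be the characteristic function of $W_i$. Applying the Cauchy–Schwarz inequality in $W_I$, expanding the square, and then integrating over $W_I$ first, we obtain

$$
\mathcal E(H)^2\le\mathbb E\Big(\prod_{i\in I}\big|\varphi_i\big((MX)_i\big)\big|\Big). \tag{6}
$$

Since $\cos x\le1-x^2/3$ for $|x|\le2$, we have

$$
|\varphi_i(t)|^2=\mathbb E\cos\big(t(W_i-W_i')\big)\le e^{-2vt^2/3}\qquad\text{for }|t|\le1. \tag{7}
$$

Moreover, $|MX|^2\le4\Lambda^2n$, so at most $4\Lambda^2n$ components of $MX$ exceed $1$ in modulus.

For a fixed set $S\subset I$ with $|S|\le4\Lambda^2n$, let $M_S$ be $M$ with the rows in $S$ deleted. Every row of $M$ has length at most $\Lambda$. Hence $\|M_S\|_F^2\ge\kappa\Lambda^2n/8$, provided that $\Lambda^2\le\kappa/32$. With $\delta=v\kappa/8$ this gives $\mathbb E|M_SX|^2\ge2\delta\Lambda^2n$. By (5) with $A=\Lambda^{-2}M_S^TM_S$,

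$$
\mathbb P\big(|M_SX|^2<\delta\Lambda^2n\big)\le2e^{-c_*\delta^2n}.
$$

The right-hand side does not depend on $\Lambda$. The number of sets $S$ is at most $(e/(4\Lambda^2))^{4\Lambda^2n}$, and we fix $\Lambda$ so small that this is at most $e^{c_*\delta^2n/2}$.

Outside an event of probability at most $2e^{-c_*\delta^2n/2}$, we then have $|M_SX|^2\ge\delta\Lambda^2n$ for all these sets, and in particular for $S=\{i:|(MX)_i|>1\}$. Now (6) and (7) yield

$$
\mathcal E(H)^2\le e^{-v\delta\Lambda^2n/3}+2e^{-c_*\delta^2n/2}.\qquad\blacksquare
$$

The diagonal must be excluded in Lemma 2.1, since $W_j^2=1$ for random signs. It can be included if the inputs have a density.

**Lemma 2.2.** *Let the $W_j$ have a common density $\rho$, and let $\kappa\in(0,1]$. There is $\Lambda=\Lambda(\rho,\kappa)>0$ such that $\mathcal E(H)\le2e^{-n}$ whenever $n\ge8/\kappa$, $\|H\|\le\Lambda$, and $\|H\|_F^2\ge\kappa\Lambda^2n$.*

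*Proof.* Put $r=\lfloor\kappa n/8\rfloor\ge\kappa n/16$ and $\Lambda'=\Lambda\sqrt{\kappa/2}$. By hypothesis, $H$ has at least $\kappa n/2\ge4r$ eigenvalues of modulus at least $\Lambda'$. By interlacing, at least $2r$ such eigenvalues remain after deleting fewer than $r$ rows and the corresponding columns.

The functions $x^l\rho(x)$ tend to $0$ in $L^1(\mathbb R)$ as $l\to\infty$. Given $\delta\in(0,1)$, we can therefore write $x^l\rho=\rho_l^0+\rho_l^1$, where $\|\rho^1_l\|_{L^1}\le\delta$ and $\rho^0_l$ belongs to a finite subset of $C_c^\infty(\mathbb R)$. Let $\phi$ be the standard normal density. Fourier inversion of $\rho_l^0/\phi$ gives

$$
\rho_l^0(x)=\phi(x)\int e^{\mathrm ixt}m_l(t)\,dt,\qquad\|m_l\|_{L^1}\le K,
$$

with $K=K(\rho,\delta)\ge1$ independent of $l$.

Insert this decomposition in every variable and expand the product. For a given term, let $S$ be the set of variables that carry a factor $\rho^1$. Since $\|\rho_l^0\|_{L^1}\le2$, the terms with $|S|\ge r$ contribute at most $3^n\delta^r$ in total.

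If $|S|<r$, fix the variables in $S$. The remaining integral is a superposition, of total mass at most $K^n$, of standard Gaussian expectations of $e^{\mathrm iP}$. Here $P$ is a real quadratic polynomial with Hessian $(H_{ij})_{i,j\notin S}$. If this matrix has eigenvalues $\eta_i$, diagonalization bounds each such expectation in modulus by $\prod_i(1+\eta_i^2)^{-1/4}\le(\Lambda')^{-r}$. Hence

$$
\mathcal E(H)\le3^n\delta^r+(2K)^n(\Lambda')^{-r}.
$$

Choose first $\delta$ with $3\delta^{\kappa/16}\le e^{-1}$, and then $\Lambda$ with $2K(\Lambda')^{-\kappa/16}\le e^{-1}$. ∎

**Theorem 2.3.** *Let Assumption A1 hold. Suppose that for some $c_0>0$ one of the following conditions holds for all large $k$, uniformly in $y$ and $\omega$:*

(a) *$\inf_j\operatorname{Var}(Y_j)>0$ and $\sum_{i\ne j}H_{ij}^2\ge c_0n_k$;*

(b) *the $Y_j$ have a common density and $\|H\|_F^2\ge c_0n_k$.*

*Then (3) holds. In particular, $Q$ has a density $p_Q$ of Gevrey order $s$, that is,*

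$$
\|\partial^\nu p_Q\|_{L^\infty(\mathbb R^m)}\le C^{|\nu|+1}(|\nu|!)^s\qquad\text{for all }\nu\in\mathbb N_0^m. \tag{8}
$$

*Proof.* Set $\kappa=\min\{1,c_0/(4^sC_0^2)\}$. In case (a), take $\Lambda$ and $\theta$ from Lemma 2.1. In case (b), take $\Lambda$ from Lemma 2.2 and $\theta=1$.

Write $\vartheta=t\omega$ with $t=|\vartheta|$, and choose $k=\lceil(C_0t/\Lambda)^{1/s}\rceil$ and $n=n_k$. For large $t$,

$$
2^{-s}\Lambda\le C_0tk^{-s}\le\Lambda.
$$

The matrix $tk^{-s}H$ thus satisfies the hypotheses of the respective lemma with $W=(Y_j)_{j\in J_k}$, and $\mathcal E(tk^{-s}H)\le2e^{-\theta n}$.

Fix $\varrho>1$ with $(1-1/\varrho)^{-1}\le e^{\theta/4}$. By Assumption A1(ii), $|tk^{-s}R|\le\theta n/4$ on the polydisc of radius $\varrho$ for all large $t$. Cauchy's estimates give

$$
\exp\big(\mathrm itk^{-s}R(w)\big)=\sum_\nu c_\nu w^\nu,\qquad\sum_\nu|c_\nu|\le e^{\theta n/4}\sum_\nu\varrho^{-|\nu|}\le e^{\theta n/2}.
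$$

Conditioning on the inputs outside $J_k$ and using (4), we find

$$
\big|\mathbb E\big(e^{\mathrm i\vartheta\cdot Q}\,\big|\,Y_j,\ j\notin J_k\big)\big|\le e^{\theta n/2}\,\mathcal E(tk^{-s}H)\le2e^{-\theta k/2}.
$$

This proves (3). The bound (8) follows by Fourier inversion, because $\int|\vartheta|^l\exp(-c|\vartheta|^{1/s})\,d\vartheta\le C^{l+1}(l!)^s$. ∎

## 3. Output distributions of diffusion problems

We now consider (1) and (2) for $y\in U$. For functions, $\|\cdot\|$ denotes the $L^2(D)$ norm. The orthogonal projection onto the span of $e_1,\dots,e_n$ is denoted by $P_n$.

**Assumption A2** (diffusion problem). *The data are real and satisfy the following:*

(i) *$D\subset\mathbb R^d$ is a bounded smooth domain or the cube $(0,\pi)^d$;*

(ii) *$f,g_1,\dots,g_m\in L^\infty(D)$, the $g_i$ are linearly independent, and there is no ball in $D$ on which $f=0$ almost everywhere;*

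(iii) *$\lambda_j\asymp j^{-s}$ with $s>1$, and $(e_j)$ is an orthonormal basis of $L^2(D)$ satisfying the Jackson inequality*

$$
\|v-P_nv\|\le Cn^{-1/d}\|\nabla v\|,\qquad v\in C_c^\infty(D); \tag{9}
$$

(iv) *for some $\varsigma\in(0,1)$ we have $\bar a,e_j\in C^{0,\varsigma}(\overline D)$, the series in (1) converges in this space uniformly in $y\in U$, and $a\ge a_{\min}>0$ for all $y\in U$.*

By a *Laplace eigenbasis* we mean an orthonormal basis of Dirichlet or Neumann eigenfunctions, $-\Delta e_j=\mu_je_j$, with nondecreasing eigenvalues.

*Remark 3.1.* For a Laplace eigenbasis, Weyl's law gives $1+\mu_j\asymp j^{2/d}$, which implies (9). If $s>2$, the convergence required in (iv) is automatic. Indeed, for $d/2<t<d(s-1)/2$ we have $\sum_j(1+\mu_j)^t\lambda_j<\infty$, so the series converges uniformly in $H^t(D)$, which embeds into a Hölder space. This covers the Whittle–Matérn weights $\lambda_j\propto(1+\mu_j)^{-sd/2}$. Smooth periodized wavelet bases on the cube satisfy (9) and the convergence condition for every $s>1$.

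### 3.1. The Hessian

Fix $y\in U$ and a unit vector $\omega$. Let $z$ solve (1) with right-hand side $g=\sum_i\omega_ig_i$. By the Schauder estimates for equations in divergence form [7, sect. 8.11], $u$ and $z$ are bounded in $C^{1,\varsigma}(\overline D)$, uniformly in $(y,\omega)$. On the cube this follows from the interior estimates after reflection. Both functions depend continuously on $(y,\omega)$ in $H_0^1(D)$, and hence in $C^1(\overline D)$ by the Arzelà–Ascoli theorem.

For $F\in L^2(D)^d$ define $\Gamma F=\nabla v$, where $v\in H_0^1(D)$ solves $\operatorname{div}(a\nabla v)=\operatorname{div}F$. The operator $\Gamma$ is self-adjoint with $\|\Gamma\|\le1/a_{\min}$. It annihilates divergence-free fields, and $\Gamma(a\nabla v)=\nabla v$ for all $v\in H_0^1(D)$.

The solution $u_b$ for the coefficient $a+b$ satisfies

$$
\nabla u_b=\nabla u-\Gamma(b\nabla u_b),\qquad\int_Dg(u_b-u)=-\int_Db\,\nabla z\cdot\nabla u_b.
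$$

For complex $b$ with $\|b\|_{L^\infty}<a_{\min}/2$, the Neumann series therefore gives

$$
\int_Dg(u_b-u)=-\int_Db\,\nabla u\cdot\nabla z+\frac12\int_Db\,\mathcal Hb+\mathcal R(b),\qquad|\mathcal R(b)|\le C\|b\|_{L^\infty}\|b\|^2, \tag{10}
$$

where $\mathcal R$ is holomorphic and

$$
\mathcal Hb:=\nabla z\cdot\Gamma(b\nabla u)+\nabla u\cdot\Gamma(b\nabla z).
$$

The bound on $\mathcal R$ holds because the term of degree $l\ge3$ is at most $a_{\min}^{1-l}\|b\|_{L^\infty}^{l-2}\|b\nabla u\|\,\|b\nabla z\|$ in modulus. The operator $\mathcal H$ is self-adjoint on $L^2(D)$. It is uniformly bounded and depends continuously on $(y,\omega)$ in operator norm.

On rapidly oscillating functions, $\mathcal H$ acts as multiplication by

$$
\sigma(x,\xi):=\frac{2\,(\xi\cdot\nabla u(x))\,(\xi\cdot\nabla z(x))}{a(x)},\qquad|\xi|=1.
$$

To state this precisely, let $E_\nu(x)=e^{\mathrm i\nu\cdot x}$ and $\xi_\nu=\nu/|\nu|$ for $\nu\in\mathbb Z^d\setminus\{0\}$. We will repeatedly use that uniformly bounded linear operators that tend to zero on a dense set do so uniformly on compact sets.

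**Lemma 3.1.** *Under Assumption A2, $\|\mathcal H(\chi E_\nu)-\sigma(\cdot,\xi_\nu)\chi E_\nu\|\to0$ as $|\nu|\to\infty$, uniformly for $\chi$ in compact subsets of $L^2(D)$.*

*Proof.* Write $\xi=\xi_\nu$ and let $V\in C_c^\infty(D)^d$. Up to an error $\mathcal O(|\nu|^{-1})$ in $L^2$, the field $(\xi\cdot V)\xi E_\nu$ is the gradient of $(\xi\cdot V)E_\nu/(\mathrm i|\nu|)$. Up to an error of the same order, $(V-(\xi\cdot V)\xi)E_\nu$ is the divergence-free field with components

$$
\frac1{\mathrm i|\nu|}\sum_l\partial_l\big((V_j\xi_l-V_l\xi_j)E_\nu\big),\qquad j=1,\dots,d.
$$

Consequently,

$$
\Gamma\big(a(\xi\cdot V)\xi E_\nu\big)-(\xi\cdot V)\xi E_\nu\to0,\qquad\Gamma\big((V-(\xi\cdot V)\xi)E_\nu\big)\to0,
$$

and both limits are uniform for $V$ in compact subsets of $L^2(D)^d$. Taking $V=F/a$ in the first and $V=F$ in the second gives

$$
\Gamma(FE_\nu)-a^{-1}(\xi\cdot F)\xi E_\nu\to0.
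$$

Apply this to $F=\chi\nabla u$ and $F=\chi\nabla z$. ∎

Let $\mathcal H_{ij}=\int_De_i\mathcal He_j$. To show that this matrix is far from diagonal in a Laplace eigenbasis, we show that $\mathcal H$ is far from commuting with wave propagation.

**Proposition 3.2.** *Under Assumption A2 there are $c>0$ and $n_0$ such that*

$$
\sum_{i,j\le n}\mathcal H_{ij}^2\ge cn\qquad\text{for all }n\ge n_0,\ y\in U,\ |\omega|=1.
$$

*For a Laplace eigenbasis, the same holds with the sum restricted to $i\ne j$.*

*Proof.* For either sum, $n^{-1/2}$ times its square root is a $1$-Lipschitz function of $\mathcal H$ in operator norm. Since $(y,\omega)$ ranges over a compact set, it suffices to prove the claims for fixed $(y,\omega)$.

*Step 1: a criterion.* Let $\mathcal T$ be a bounded operator on $L^2(D)$, let $\chi\in C_c^\infty(D)$, and let $\Sigma$ be a nonempty open subset of the unit sphere. Suppose that

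$$
\|\mathcal T(\chi E_\nu)-\psi_\nu E_\nu\|\to0\qquad\text{as }|\nu|\to\infty,\ \xi_\nu\in\Sigma, \tag{11}
$$

where the $\psi_\nu$ lie in a compact subset of $L^2(D)$ and $\|\psi_\nu\|\ge2c_1>0$. We claim that $\|P_n\mathcal TP_n\|_F^2\ge cn$ for large $n$.

For $\psi\in C_c^\infty(D)$ and $|\nu|\le\eta n^{1/d}$, inequality (9) gives

$$
\|(I-P_n)(\psi E_\nu)\|\le C\eta\|\psi\|+Cn^{-1/d}\|\nabla\psi\|.
$$

By approximation, the left-hand side is at most $C\eta+o(1)$ as $n\to\infty$, uniformly for $\psi$ in a given compact subset of $L^2(D)$. Fix $\eta$ small. For large $n$ it follows that

$$
\|P_n\mathcal TP_n(\chi E_\nu)\|\ge c_1\qquad\text{if }\xi_\nu\in\Sigma\text{ and }\tfrac12\eta n^{1/d}\le|\nu|\le\eta n^{1/d}.
$$

There are at least $cn$ such lattice points. By Parseval's identity, the map $(c_\nu)\mapsto\sum_\nu c_\nu\chi E_\nu$ is bounded from $\ell^2$ to $L^2(D)$. Hence $\sum_\nu\|P_n\mathcal TP_n(\chi E_\nu)\|^2\le C\|P_n\mathcal TP_n\|_F^2$, which proves the claim.

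*Step 2: the full sum.* Since $g\ne0$, the open set $\{\nabla z\ne0\}$ is nonempty. If $\nabla u$ vanished on it, so would $f$. There are thus $x_1\in D$ and a unit vector $\xi_0$ with $\sigma(x_1,\xi_0)\ne0$. Choose $\chi$ with $\chi(x_1)\ne0$. By Lemma 3.1, Step 1 applies with $\mathcal T=\mathcal H$, $\psi_\nu=\sigma(\cdot,\xi_\nu)\chi$, and a small neighborhood $\Sigma$ of $\xi_0$. This proves the first assertion.

*Step 3: the symbol varies along a ray.* Consider the maximal open segment in $D$ through $x_1$ with direction $\xi_0$. The function $u$ vanishes at its endpoints. By Rolle's theorem, $\xi_0\cdot\nabla u$ vanishes at some point $x_2$ of the segment, so $\sigma(x_2,\xi_0)=0$. Dividing the segment from $x_1$ to $x_2$ into short pieces, we find $x_0$ and $T>0$ such that

$$
\overline B(x_0,2T)\subset D,\qquad\sigma(x_0+T\xi_0,\xi_0)\ne\sigma(x_0,\xi_0). \tag{12}
$$

*Step 4: wave propagation.* For a Laplace eigenbasis, define $\mathcal Ce_j=\cos(T\sqrt{\mu_j})e_j$, and put $B=B(x_0,T/2)$. For $\psi\in C_c^\infty(B)$, let $v$ solve the wave equation in $\mathbb R^d$ with $v(0)=\psi E_\nu$ and $\partial_tv(0)=0$. Up to time $T$, $v$ has compact support in $D$. Its coefficients $v_j=\int_Dve_j$ thus satisfy $v_j''=-\mu_jv_j$, so that $v(T)=\mathcal C(\psi E_\nu)$.

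The Fourier multiplier that maps $v(0)$ to $v(T)$ is $\cos(T|\zeta|)$. From $2|\nu||\zeta|\le|\nu|^2+|\zeta|^2$ we obtain

$$
0\le|\zeta|-\xi_\nu\cdot\zeta\le\frac{|\zeta-\nu|^2}{2|\nu|}.
$$

Replacing the multiplier by $\cos(T\xi_\nu\cdot\zeta)$ therefore causes an $L^2$ error of at most $T\|\Delta\psi\|/(2|\nu|)$. In other words,

$$
\mathcal C(\psi E_\nu)=\frac12\sum_\pm e^{\mp\mathrm iT|\nu|}\,\psi(\cdot\mp T\xi_\nu)\,E_\nu+o(1). \tag{13}
$$

By density, (13) holds uniformly for $\psi$ in compact subsets of $L^2(B)$.

Choose $\chi\in C_c^\infty(B)$ with $\chi(x_0)\ne0$. By (13) and Lemma 3.1, the commutator $\mathcal T=\mathcal H\mathcal C-\mathcal C\mathcal H$ satisfies (11) with

$$
\psi_\nu(x)=\frac12\sum_\pm e^{\mp\mathrm iT|\nu|}\big(\sigma(x,\xi_\nu)-\sigma(x\mp T\xi_\nu,\xi_\nu)\big)\chi(x\mp T\xi_\nu).
$$

These functions depend continuously on $(\xi_\nu,e^{\mathrm iT|\nu|})$, so they lie in a compact set. The two summands have disjoint supports. By (12), $\|\psi_\nu\|$ is therefore bounded below when $\xi_\nu$ is near $\xi_0$, and Step 1 gives

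$$
cn\le\|P_n\mathcal TP_n\|_F^2=\sum_{i,j\le n}\mathcal H_{ij}^2\big(\cos(T\sqrt{\mu_j})-\cos(T\sqrt{\mu_i})\big)^2\le4\sum_{\substack{i,j\le n\\ i\ne j}}\mathcal H_{ij}^2.\qquad\blacksquare
$$

### 3.2. Gevrey regularity

We can now prove the main result.

**Theorem 3.3.** *Let Assumption A2 hold, and let the inputs $Y_j\in[-1,1]$ be independent. Suppose that either*

(a) *$(e_j)$ is a Laplace eigenbasis and $\inf_j\operatorname{Var}(Y_j)>0$, or*

(b) *the $Y_j$ have a common density.*

*Then the output (2) satisfies (3), and it has a compactly supported joint density satisfying (8).*

*Proof.* Let $J_k=\{k+1,\dots,Ak\}$, with an integer $A\ge2$ chosen below. Given $y$, apply (10) at the point $y^0\in U$ whose entries in $J_k$ are zero, with $b=\sum_{j\in J_k}\sqrt{\lambda_j}w_je_j$. For complex $|w_j|<\varrho$,

$$
\|b\|^2\le C\varrho^2k^{1-s},\qquad\|b\|_{L^\infty}\le\varrho\,\delta_k,\qquad\delta_k:=\sup_{x\in D}\sum_{j>k}\sqrt{\lambda_j}\,|e_j(x)|.
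$$

Assumption A2(iv) implies $\delta_k\to0$. For large $k$ we thus obtain (4) with

$$
H_{ij}=k^s\sqrt{\lambda_i\lambda_j}\,\mathcal H_{ij},\qquad|R(w)|=k^s|\mathcal R(b)|\le C\varrho^3\delta_kk.
$$

Since $cA^{-s}\le k^s\lambda_j\le C$ for $j\in J_k$, Assumption A1 holds.

The first $k$ rows and columns contribute at most $2k\|\mathcal H\|^2$ to the sums in Proposition 3.2. With $n=Ak$, the corresponding sums over $J_k\times J_k$ are therefore at least $(cA-2\|\mathcal H\|^2)k$. Fix $A$ so that this is at least $k$ for all $(y,\omega)$. Then the respective condition of Theorem 2.3 holds. The support is compact because $Q$ is bounded. ∎

*Remark 3.2.* The nonvanishing condition on $f$ was used only to find a point at which $\nabla u$ and $\nabla z$ are both nonzero. For $m=1$ it can be replaced by the condition that $f$ and $g_1$ are nonnegative and nonzero. In that case $\int_Da\nabla u\cdot\nabla z=\pm Q\ne0$ by the strong maximum principle.

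*Remark 3.3.* The smoothing can be entirely due to the nonlinearity. Take the cosine basis on the cube, a constant $\bar a$, and $f=g_1=\prod_i\sin x_i$. At $y=0$, the function $\nabla u\cdot\nabla z$ is a cosine polynomial, so the linearization of $Q$ involves only finitely many inputs. For random signs it takes finitely many values, whereas $Q$ has a Gevrey density.

### 3.3. Sharpness

We use Jaffard's theorem [12]: if a matrix $K$ is invertible on $\ell^2(\mathbb Z^d)$ and $|K_{\nu\nu'}|\le C(1+|\nu-\nu'|)^{-r}$ with $r>d$, then the entries of $K^{-1}$ satisfy a bound of the same form with the same $r$.

**Theorem 3.4.** *Let Assumption A2 hold with $m=1$, $s>2$, $D=(0,\pi)^d$, and the Neumann eigenbasis of products of cosines. Suppose that the even periodic extension of $\bar a$ and the odd periodic extensions of $f$ and $g_1$, taken in each variable, are smooth. Let the $Y_j$ be independent, identically distributed, and nonconstant, and suppose that for some $p\ge0$*

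$$
\mathbb P(|Y_1-x|\le\delta)\ge c\delta^p\qquad\text{for all }x\text{ in the support of }Y_1,\ 0<\delta\le1. \tag{14}
$$

*Then*

$$
-\infty<\limsup_{t\to\infty}\ t^{-1/s}\ln|\varphi_Q(t)|<0. \tag{15}
$$

*If $q^*$ is the right endpoint of the support of $Q$, then for all small $x>0$*

$$
\exp\big(-Cx^{-1/(s-1)}\big)\le\mathbb P(Q\ge q^*-x)\le\exp\big(-cx^{-1/(s-1)}\big). \tag{16}
$$

*In no neighborhood of $q^*$ is $F_Q$ of Gevrey order less than $s$.*

*Proof.* Let $y^*$ maximize $Q$ over the product of the supports of the inputs, so that $q^*=Q(y^*)$. Consider $a,u,z$ at $y^*$ with $\omega=1$. Extend $a$ evenly and $u,z$ oddly to the torus, where they solve the periodic equations.

Put $r=sd/2>d$. The periodic functions with Fourier coefficients $|\hat v(\nu)|\le C(1+|\nu|)^{-r}$ form an algebra, which contains $a$. Define

$$
K_{\nu\nu'}=\hat a(\nu-\nu')\,\xi_\nu\cdot\xi_{\nu'}\qquad\text{for }\nu,\nu'\ne0,
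$$

and complete the matrix by $K_{00}=1$ and zeros. By ellipticity, $K$ is bounded and coercive on $\ell^2(\mathbb Z^d)$. The equation for $u$ reads

$$
\sum_{\nu'}K_{\nu\nu'}\,|\nu'|\hat u(\nu')=\hat f(\nu)/|\nu|,\qquad\nu\ne0.
$$

Jaffard's theorem shows that the components of $\nabla u$ belong to the algebra. The same holds for $\nabla z$, and hence for the even function $\nabla u\cdot\nabla z$. Since $e_j$ has frequency of order $j^{1/d}$, it follows that

$$
\Big|\int_De_j\,\nabla u\cdot\nabla z\Big|\le Cj^{-s/2}.
$$

The Hessian $\mathcal H$ is uniformly bounded on the convex set $U$. Taylor's formula and (10) thus give

$$
|Q(y)-q^*|\le C\sum_jj^{-s}|y_j-y_j^*|,\qquad y\in U.
$$

Consider the event that $|Y_j-y_j^*|\le(j/n)^s$ for all $j\le n$. On this event the right-hand side is at most $C_1n^{1-s}$. By (14), its probability is at least $c^n(n!/n^n)^{sp}$. Hence

$$
\mathbb P\big(Q\ge q^*-C_1n^{1-s}\big)\ge e^{-C_2n}\qquad\text{for all }n\in\mathbb N, \tag{17}
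$$

which implies the lower bound in (16).

By Theorem 3.3, $1-F_Q$ is smooth, and it vanishes on $[q^*,\infty)$. Taylor's formula gives

$$
\mathbb P(Q\ge q^*-x)\le\frac{x^n}{n!}\sup_{[q^*-x,q^*]}\big|F_Q^{(n)}\big|. \tag{18}
$$

Suppose that $|\varphi_Q(t)|\le C_\theta\exp(-\theta|t|^{1/s})$ for some $\theta>0$. Fourier inversion yields $\|F_Q^{(n)}\|_{L^\infty}\le sC_\theta(sn/\theta)^{sn}$ for $n\ge1$, so that

$$
\mathbb P(Q\ge q^*-x)\le sC_\theta\big(e\,(s/\theta)^s\,n^{s-1}x\big)^n. \tag{19}
$$

By Theorem 3.3 such a $\theta$ exists. Taking $n=\lfloor c'x^{-1/(s-1)}\rfloor$ with small $c'$ proves the upper bound in (16).

Next take $x=C_1n^{1-s}$ in (19), compare with (17), and let $n\to\infty$. Every admissible $\theta$ satisfies $\theta^s\le e^{1+C_2}C_1s^s$, which proves (15). Finally, a Gevrey bound of order less than $s$ near $q^*$ would make (18), with the same $x$, decay faster than exponentially in $n$. This contradicts (17). ∎

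Condition (14) holds for uniform, beta, truncated normal, and finitely supported laws. The bounds (16) also determine the order of the extreme quantiles $q_\tau$ of $Q$: as $\tau\to1$, we have $q^*-q_\tau\asymp|\ln(1-\tau)|^{1-s}$.

## 4. Approximation of the density and the CDF

Let $Q_\ell$ be approximations of $Q$ with discretization parameters $h_\ell=2^{-\ell}h_0$, and let $\mathfrak c_\ell$ be the cost of one sample of $(Q_\ell,Q_{\ell-1})$. After rescaling the $g_i$, we may assume that $Q$ takes values in the interior of $\Theta=[-\pi,\pi]^m$. Following [14, sect. 3], we estimate the characteristic function by

$$
\hat\varphi(\vartheta)=\sum_{\ell=0}^L\frac1{N_\ell}\sum_{i=1}^{N_\ell}\Big(e^{\mathrm i\vartheta\cdot Q_\ell^{(i,\ell)}}-e^{\mathrm i\vartheta\cdot Q_{\ell-1}^{(i,\ell)}}\Big),
$$

with independent sample pairs and with the second exponential omitted for $\ell=0$. The density estimator is

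$$
\hat p(x)=(2\pi)^{-m}\sum_{\vartheta\in\mathbb Z^m,\ |\vartheta|\le\Omega}\hat\varphi(\vartheta)e^{-\mathrm i\vartheta\cdot x}.
$$

It is real and integrates to $1$ over $\Theta$.

We recall the standard complexity theorem [4, Thm. 1]. Suppose that the bias, the variance of the corrections, and the cost per sample are of order $h_\ell^\alpha$, $h_\ell^\beta$, and $h_\ell^{-\gamma}$, with $2\alpha\ge\min(\beta,\gamma)$. Then a mean can be estimated with root mean squared error $\delta<e^{-1}$ at cost of order

$$
\mathfrak M(\delta):=\begin{cases}\delta^{-2}&\text{if }\beta>\gamma,\\ \delta^{-2}\ln(\delta^{-1})^2&\text{if }\beta=\gamma,\\ \delta^{-2-(\gamma-\beta)/\alpha}&\text{if }\beta<\gamma.\end{cases}
$$

The parameters $L$ and $N_\ell$ depend only on $\delta$ and on the rates and constants in these bounds.

**Theorem 4.1.** *Let the hypotheses of Theorem 3.3 hold. Suppose there are $\alpha,\beta,\gamma>0$ with $2\alpha\ge\min(\beta,\gamma)$ such that*

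(i) $|\varphi_Q(\vartheta)-\varphi_{Q_\ell}(\vartheta)|\le C|\vartheta|h_\ell^\alpha$ *for all $\vartheta$ and $\ell\ge0$;*

(ii) $\mathbb E|Q_\ell-Q_{\ell-1}|^2\le Ch_\ell^\beta$ *for $\ell\ge1$;*

(iii) $\mathfrak c_\ell\le Ch_\ell^{-\gamma}$ *for $\ell\ge0$.*

*Fix $r\in\mathbb N_0$. For every $0<\varepsilon<e^{-1}$ there are $\Omega$, $L$, and $N_0,\dots,N_L$ such that*

$$
\mathbb E\big(\|\hat p-p_Q\|_{C^r(\Theta)}^2\big)=\mathcal O(\varepsilon^2),
$$

*and the cost of computing the coefficients of $\hat p$ is at most*

$$
C\ln(\varepsilon^{-1})^{sm}\ \mathfrak M\big(\varepsilon\ln(\varepsilon^{-1})^{-s(m+r+1)}\big).
$$

*Proof.* The Fourier coefficients of $p_Q$ on $\Theta$ are $(2\pi)^{-m}\varphi_Q(\vartheta)$. With $c$ from (3), choose $\Omega=\max\{1,(2\ln(\varepsilon^{-1})/c)^s\}$. The omitted frequencies then contribute at most $C\exp(-c\Omega^{1/s}/2)\le C\varepsilon$ to the error in $C^r(\Theta)$.

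For $|\vartheta|\le\Omega$, the variables $\Omega^{-1}e^{\mathrm i\vartheta\cdot Q_\ell}$ satisfy the bias and variance hypotheses of the standard theorem, with constants independent of $\vartheta$ and $\Omega$. Choose $L$ and $N_\ell$ for the tolerance $\delta=\varepsilon\Omega^{-(m+r+1)}$. Each of the $\mathcal O(\Omega^m)$ retained coefficients has root mean squared error $\mathcal O(\Omega\delta)$. By Minkowski's inequality, their total contribution in $C^r(\Theta)$ is $\mathcal O(\Omega^{m+r+1}\delta)=\mathcal O(\varepsilon)$. One sample costs at most $\mathfrak c_\ell+C\Omega^m\le C\Omega^mh_\ell^{-\gamma}$, which gives the cost bound. ∎

Integrating $\hat p$ yields an estimator $\hat F$ of the joint CDF with the same accuracy. The constant $c$ need not be known: for small $\varepsilon$ one may take $\Omega=\ln(\varepsilon^{-1})^{s+1}$, at the price of further logarithmic factors.

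### 4.1. Quantiles and the conditional value-at-risk

Let $m=1$ and $\tau\in(0,1)$. We postprocess as in [14, sect. 4]. By [15], the conditional value-at-risk equals

$$
\min_{x\in\Theta}\Big(x+\frac1{1-\tau}\int_x^\pi\big(1-F_Q(t)\big)\,dt\Big).
$$

This expression is Lipschitz in $F_Q$ for the uniform norm. Replacing $F_Q$ by $\hat F$ thus gives mean squared error $\mathcal O(\varepsilon^2)$.

If $p_Q(q_\tau)>0$, then $|F_Q(x)-\tau|\ge c|x-q_\tau|$ on $\Theta$ by monotonicity. The smallest root $\hat q\in\Theta$ of $\hat F-\tau$ satisfies $c|\hat q-q_\tau|\le\|\hat F-F_Q\|_{L^\infty(\Theta)}$, so it has the same order of accuracy.

For uniform inputs this positivity is automatic. Write $Y_j=2\mathcal N(Z_j)-1$, where $\mathcal N$ is the standard normal CDF and the $Z_j$ are independent standard normal variables. By (10), $Q$ is Lipschitz with respect to $\ell^2$ shifts of $(Z_j)$. The Gaussian isoperimetric inequality [3] gives $F_Q(q_\tau+Ct)\ge\mathcal N(\mathcal N^{-1}(\tau)+t)$ for $t>0$, and hence $p_Q(q_\tau)>0$.

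### 4.2. An example

Let Assumption A2 hold on $D=(0,\pi)^2$ with the cosine basis, $s>3$, and constant $\bar a$. Let the inputs be random signs or uniform variables. On level $\ell$, truncate the series after about $h_\ell^{-2}$ terms, and let $a_\ell$ be the piecewise linear interpolant of the truncation on a uniform triangulation. Define $Q_\ell$ by linear finite elements with coefficient $a_\ell$.

Since $s>3$, the truncations are uniformly bounded in $H^2(D)\cap W^{1,\infty}(D)$, and their $L^2$ error is $\mathcal O(h_\ell^{s-1})$. Hence $\|a-a_\ell\|\le Ch_\ell^2$, and replacing $a$ by $a_\ell$ changes the output by $\mathcal O(h_\ell^2)$, by the identity preceding (10). The coefficients $a_\ell\ge a_{\min}$ are uniformly Lipschitz, so the usual duality argument bounds the finite element error of the output by $Ch_\ell^2$ as well.

Evaluating the series one coordinate at a time and solving by nested dissection cost $\mathcal O(h_\ell^{-3})$ operations. Theorem 4.1 thus applies with $(\alpha,\beta,\gamma)=(2,4,3)$. The joint density and its derivatives up to order $r$ are obtained at cost

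$$
\mathcal O\big(\varepsilon^{-2}\ln(\varepsilon^{-1})^{s(3m+2r+2)}\big),
$$

with no hypothesis left to be checked on the law of $Q$. For random signs, none of the sampled variables $Q_\ell$ has a density.

## 5. Conclusion

For the affine diffusion problems considered here, the Karhunen–Loève exponent $s$ bounds the Gevrey order of the output law, and it equals this order in the setting of Theorem 3.4. For Laplace eigenbases the regularity comes from the interaction of distinct modes through the equation, and it requires no regularity of the input laws. It suffices to compute joint distributions at the cost of a mean, up to logarithmic factors.

Several questions remain. The proofs use bounded inputs and bounded gradients, so they cover neither lognormal coefficients nor point values of the solution. Discrete inputs have been treated only for Laplace eigenbases. Sharpness has been shown on the cube and at the endpoint of the support, and we do not know whether the law is more regular in the interior. Finally, the constants in (3) come from a compactness argument, and computable values would be needed to guarantee a prescribed tolerance.
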